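# Routing Without Ranking: How Much Exploration an Expected Workload Budget Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted LLM router often explores for a while, freezes what it has learned, and serves the remaining workload without feedback. We ask how much exploration it needs to satisfy its budgets and lose at most $\varepsilon$ reward per query, both in expectation over the exploration data. We assume finitely many contexts with known frequencies, finitely many outcomes, and a null action. Rewards and costs are unknown, and there may be several budgets.

(i) On every non-degenerate instance with full support, $(\Gamma+o(1))\log(1/\varepsilon)$ expected model calls are necessary and sufficient, for an explicit constant $\Gamma$. The best comparable bounds we know, for related linear programs, are $\tilde O(1/\varepsilon)$.

(ii) On a generic instance whose budget has margin $\Delta$ from a boundary, $O\big(\log(2+\Delta/\varepsilon)/(\Delta+\varepsilon)\big)$ calls suffice. This is tight on the boundary, and near it when all budgets bind. In the latter case, identifying which models the optimal router uses takes $\Omega(\Delta^{-2}\log(1/\varepsilon))$ calls, so routing well is cheaper than learning the ranking.

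(iii) The online variant of WISERouter can exceed its expected budget by $\Omega(T/\log T)$ over $T$ queries. We give a frozen router that never exceeds it and, on generic instances, has regret $O(\log T)$ off the boundary and $O(\sqrt T)$ on it.

## 1 Introduction

LLM routing assigns each query to one of several models that differ in quality and price. Li, Gao and Lakshmanan [1] model this as a constrained contextual bandit with a budget on the *expected* cost of the workload. Their algorithm WR-Online explores first and then runs Adaptive Linear Programming (ALP) [2] on frozen estimates. It needs no feedback during deployment, which matters because quality labels are expensive.

This approach has two limitations.

First, *exploration aims to recover a ranking*, namely the order of all marginal reward–cost ratios. The authors of [1] find their stopping test for this ranking too conservative to use.

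Second, *a correct ranking does not enforce the budget*. The optimal mixing probabilities are nonlinear in the unknown costs. Substituting estimates from $n$ samples can bias them by order $1/n$, and this bias is paid on every later query.

These limitations raise two questions. *(1) What is the least exploration that makes a frozen router feasible and near-optimal in expectation? (2) Must that exploration identify the optimal solution?*

The answer to the second question is no, and this leads to the answer to the first. An expected budget requires only a *sample* from the optimal mixture of deterministic routing tables. A learner can propose one table, verify only that this table belongs in the mixture, and correct the remaining bias on a rare event. Hard verifications are then paid for only as often as the corresponding tables are used.

Our contributions are:

1. We determine the asymptotically exact exploration cost on non-degenerate, full-support instances (Theorem 5.2). The constant is an average of verification costs over the optimal mixture.
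2. For generic instances, we give one bound valid at every budget. It is tight on the boundary, and near it when all budgets bind, where it separates routing from identification (Theorem 5.3).
3. We show that WR-Online can violate its expected budget (Proposition 5.1). A feasible frozen router attains the regret rates stated in [1] on generic instances (Theorem 5.4).

## 2 Related Work

**Constrained contextual bandits.** ALP and the distinction between boundary and non-boundary budgets are due to Wu et al. [2], who assume known costs. Logarithmic regret is known under various conditions [3–6]. Those algorithms either know the costs or keep observing consumption, so they can correct earlier errors. A frozen router cannot.

**Learning linear programs with small bias.** Jiang and Ye [7] obtain instance-dependent sample complexity $\tilde O(1/\varepsilon)$ for constrained MDPs. Jiang and Zhang [8] obtain the same order for estimating a matrix-game equilibrium with bias $\varepsilon$. Both identify a basis and then re-solve. These are the closest results to ours. They allow non-unique optima, which our fast rates exclude. In the non-degenerate case we obtain logarithmic dependence on $1/\varepsilon$ with the optimal constant, for routing and also for matrix games (Remark C.2).

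**Pure exploration.** The exact cost of identification goes back to Chernoff [9] and Garivier and Kaufmann [10], whose max–min information quantity we use. When several answers are correct, Degenne and Koolen [11] show that one pays for the cheapest. Here the answer must have a prescribed distribution, and one pays an average. Tang et al. [12] study identification of the optimal support when costs are unknown.

**Bernoulli factories.** A Bernoulli factory turns coins of unknown bias into a coin whose bias is a given function of theirs [13, 14]. See [17] for recent work on polytopes. We borrow four tools:

- the doubling factory [14];
- the Bernoulli race [16];
- lazy comparison of a uniform variable with nested bounds [15];
- the randomly truncated Neumann series [18].

Factories require a promise on the unknown parameter, whereas our learners must be valid on every instance, including those where the optimal solution jumps.

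## 3 Preliminaries

### 3.1 LLM routing with a frozen router

Contexts $j\in[J]$ arrive i.i.d. with known probabilities $\pi_j>0$. There are $K$ models, a null action $0$ with no reward or cost, and $m$ per-query budgets $\rho\in[\rho_0,1]^m$, where $\rho_0>0$.

Calling model $k$ in context $j$ returns a reward and $m$ costs, drawn jointly from an unknown law $\theta_{jk}$. These laws live on a known finite set $\mathcal O\subset[0,1]^{1+m}$ that affinely spans $\mathbb R^{1+m}$. Let $\Theta$ be the set of all instances $\theta=(\theta_{jk})$. An instance is *interior* if every $\theta_{jk}$ has full support. Its mean vector is $\mu=(u_{jk},c_{jk})\in[0,1]^D$, where $D=JK(1+m)$.

A *routing matrix* $p$ gives each context a distribution on $\{0,\dots,K\}$. A *table* $a$ is a deterministic routing matrix, and $a(j)$ is its action in context $j$. Define

$$u_\mu(p)=\sum_{j,k}\pi_jp_{jk}u_{jk},\qquad c_\mu(p)=\sum_{j,k}\pi_jp_{jk}c_{jk},\qquad v(\mu)=\max\{u_\mu(p):c_\mu(p)\le\rho\}.$$

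We also index these quantities by $\theta$.

In each round, a *learner* sees a context, calls one model, and observes the outcome. At an almost surely finite stopping time $N$, it outputs a table $\Pi$. Outputting a routing matrix is no more general, since a matrix can be rounded to a table with the same mean. For $\varepsilon\in(0,1/2]$, the learner is **$\varepsilon$-valid** if

$$\mathbb E_\theta\,c_\theta(\Pi)\le\rho\quad\text{and}\quad\mathbb E_\theta\,u_\theta(\Pi)\ge v(\theta)-\varepsilon\qquad\text{for every }\theta\in\Theta.$$

### 3.2 The linear program

Add slack variables $\zeta$ and write the constraints as $A(\mu)z=b$ and $z=(p,\zeta)\ge0$. The first $J$ rows say that the rows of $p$ sum to one, and $b=(\mathbf 1,\rho)$. Every feasible $z$ has entries in $[0,1]$. Let $z^*(\mu)$, with routing part $p^*(\mu)$, be the lexicographically first optimum.

A *basis* is a set $I$ of $J+m$ columns for which $\det A_I(\mu)$ is not the zero polynomial. We use two conditions.

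- An instance is **non-degenerate** at $\rho$ if some basis is nonsingular, has positive basic variables, and has negative reduced costs on all other columns.
- An instance is **generic** if it is interior, every basis is nonsingular, and every nonbasic reduced cost of every basis is nonzero.

Genericity does not depend on $\rho$, and it plays the role of the cost and ratio separations in [1]. Almost every instance is generic. Indeed, a nonzero vector in the kernel of $A$ cannot vanish on all non-null pairs, so each nonbasic reduced cost is a nonzero linear form in $u$.

For a generic instance, the **margin** $\Delta=\Delta(\theta,\rho)$ is the $(J+m)$-th largest entry of $z^*$. Equivalently, it is the smallest basic variable of an optimal basis. The budget is a *boundary* budget if $\Delta=0$. Otherwise the instance is non-degenerate.

Throughout, $\|\cdot\|$ is the sup norm or its operator norm, and inequalities between matrices are entrywise. Put $\Lambda(\mu)=K\max_I\|A_I(\mu)^{-1}\|$, which is $\infty$ if some basis is singular at $\mu$.

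## 4 Our Method

We give two learners. The first is explicit and has a finite-sample bound at every budget. The second attains the exact asymptotic constant.

### 4.1 LazyRoute

A *uniform round* calls a uniformly random model. Weighting its outcome by $K/\pi_j$ gives an unbiased estimate of $\mu$ with entries in $[0,\sigma]$, where $\sigma=K/\min_j\pi_j$. A *batch* is an average of such estimates. For a depth $S$ and $1\le s\le S$, set

$$h_s=2^{-s},\qquad\lambda_s=S-s+1,\qquad n_s=\lceil8\sigma^24^s\lambda_s\rceil.$$

**Algorithm 1 (LazyRoute).** Draw independent uniform variables $\xi_1,\dots,\xi_J$, each in its own copy of $[0,1)$. To *allocate* a nonnegative matrix $X$ means to label, for each $j$ and $k$, the next unused interval of length $X_{jk}$ in copy $j$ with action $k$. As soon as every $\xi_j$ is labelled, stop and output the labels.

Start with $\mu_0=\frac12\mathbf 1$ and $F_0=0$. For $s=1,\dots,S$:

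1. Draw a fresh batch $\hat\mu_s$ of size $n_s$. Clip it coordinatewise to $\{\mu'\in[0,1]^D:\|\mu'-\mu_{s-1}\|\le h_s\}$, obtaining $\mu_s$.
2. Let $\mathcal B_s=\{\mu'\in[0,1]^D:\|\mu'-\mu_s\|\le h_s\}$ and $\Lambda_s=\sup_{\mathcal B_s}\Lambda$. Allocate $F_s-F_{s-1}$, where
$$F_s=\Big(\inf_{\mathcal B_s}p^*-2\Lambda_sh_s\Big)_+.$$
3. Call stage $s$ *certified* if the cube of radius $h_s$ around $\mu_s$ lies in $[0,1]^D$ and, throughout $\mathcal B_s$, one basis $I$ has all basic variables above $2\Lambda_sh_s$ and all nonbasic reduced costs negative.
4. If the stage is certified, draw $G\ge1$ with $\mathbb P(G=g)=2^{-g}$. Draw $G$ fresh batches of size $n_s$ and clip them to $\mathcal B_s$, obtaining $\mu^{(1)},\dots,\mu^{(G)}$. Set
$$z^0=A_I(\mu_s)^{-1}b,\qquad M_i=\mathrm{Id}-A_I(\mu_s)^{-1}A_I(\mu^{(i)}),\qquad z_I=z^0+2^GM_1\cdots M_Gz^0.$$
Extend $z$ by zero, let $Q$ be its routing part, and allocate $Q-F_s$.
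5. If $s=S$ and the stage is not certified, put $Q=p^*(\mu_S)$ and allocate $Q-F_S$.

### 4.2 Propose, verify, complete

**Algorithm 2.** The full specification is in Appendix C.2.

1. **Propose.** Estimate $\theta$ from a short pilot. With probability slightly below one, draw a table from the estimated optimal mixture.
2. **Verify.** Test whether each action of that table has non-negligible weight in the true optimum. If so, output the table.
3. **Complete.** If no table was accepted, sample from the probability mass that Steps 1 and 2 leave missing.

The missing mass depends on the unknown $\theta$. At non-degenerate instances, Step 3 samples from it with a Bernoulli factory instead of estimating it to accuracy $\varepsilon$.

**Scope of the guarantee.** As in [1], the expectation includes the exploration data and the learner's coins. A single deployed table may overspend. The criterion suits many independent deployments billed together, since noise then averages out while bias accumulates. Averaging the outputs of $n$ independent runs preserves validity and divides the variance by $n$.

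## 5 Exploration and Regret Analysis

**Frozen estimates overspend.** During exploitation, WR-Online debits the estimated cost of each call. This causes a problem even when there is nothing to rank.

**Proposition 5.1.** *Take one context and one model, with reward $1$, cost uniform on $\{1/2,1\}$, and total budget $T/4$. With $1\le n<T/4$ exploration rounds, the expected spend of WR-Online exceeds the budget by at least $T/(48n)-1$.*

For the logarithmic exploration length analysed in [1], the excess is $\Omega(T/\log T)$.

**Necessary and sufficient exploration.** For a table $a$, let

$$\mathrm{Alt}(a)=\{\theta'\in\Theta:\text{some optimal }p\text{ for }\theta'\text{ has }p_{j,a(j)}=0\text{ for some }j\}.$$

A *design* $w$ gives each context a distribution on $[K]$. Put $\mathrm{KL}_w(\theta,\theta')=\sum_{j,k}\pi_jw_{jk}\mathrm{KL}(\theta_{jk}\|\theta'_{jk})$, and define

$$\Gamma_a(\theta)=\Big(\sup_{w>0}\ \inf_{\theta'\in\mathrm{Alt}(a)}\mathrm{KL}_w(\theta,\theta')\Big)^{-1},\qquad
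\Gamma(\theta)=\min_{\nu:\ \sum_a\nu(a)\,a=p^*(\theta)}\ \sum_a\nu(a)\,\Gamma_a(\theta).$$

Here $\nu$ ranges over distributions on tables, the sum runs over its support, and $1/\infty=0$.

**Theorem 5.2 (Exact exploration cost).** *Fix $\rho$. For every family of $\varepsilon$-valid learners and every interior non-degenerate $\theta$,*

$$\liminf_{\varepsilon\to0}\frac{\mathbb E_\theta N}{\log(1/\varepsilon)}\ge\Gamma(\theta).$$

*Algorithm 2 gives one family of $\varepsilon$-valid learners for which this ratio converges to $\Gamma(\theta)<\infty$ at every such $\theta$.*

The constant is positive whenever $K\ge2$. To see this, note that $\nu$ must charge a table that calls some model. Giving another model the same law produces an interior alternative to that table.

**Proof sketch.** The lower bound changes measure conditionally on the output table. For the upper bound, verification ensures that no action receives noticeably too much mass, on any instance. The missing mass can therefore be filled in, and doing so is rare enough to cost $o(\log(1/\varepsilon))$. Appendix C gives the proof.

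**Boundary and near-boundary budgets.**

**Theorem 5.3.** *LazyRoute with depth $S=\log_2(1/\varepsilon)+O(1)$, followed by the correction in Lemma A.1(b), is $\varepsilon$-valid. It uses $O(\varepsilon^{-2})$ expected rounds on every instance. For every generic $\theta$ there are $C,\Delta_0>0$, independent of $\rho\in[\rho_0,1]^m$ and $\varepsilon$, with the following properties.*

1. *This learner satisfies*
$$\mathbb E_\theta N\le C\,\frac{\log(2+\Delta/\varepsilon)}{\Delta+\varepsilon}.$$
2. *If $\Delta+\varepsilon\le\Delta_0$, every $\varepsilon$-valid learner has $\mathbb E_\theta N\ge1/(C(\Delta+\varepsilon))$. If in addition all budgets bind at $p^*$, then*
$$\mathbb E_\theta N\ge\frac1C\,\frac{\log(2+\Delta/\varepsilon)}{\Delta+\varepsilon}.$$
3. *Suppose $\Delta>0$, $\Delta+\varepsilon\le\Delta_0$, and all budgets bind. Any procedure that names the support of $p^*$ with probability at least $1-\varepsilon$ on every generic instance has $\mathbb E_\theta N\ge\log(1/\varepsilon)/(C\Delta^2)$.*

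Thus the exploration cost at a boundary is $\Theta(1/\varepsilon)$. Near a boundary with binding budgets, $\Gamma$ has order $1/\Delta$, whereas the corresponding constant for identification is at least of order $1/\Delta^2$.

**Proof sketch.** Stage $s$ costs about $4^s\lambda_s$ rounds but is reached with probability $O(2^{-s})$. Certification occurs once $2^{-s}$ is of order $\Delta$, and Step 4 then removes the bias. For the lower bound, the expected number of rounds limits the curvature of $\theta\mapsto\mathbb E_\theta\Pi$, while $z^*$ has a kink at the boundary. Appendix B gives the proof.

**End-to-end regret.** Now let exploration and deployment share $T$ queries and the budget $T\rho$. Regret is $Tv(\theta)$ minus the expected total reward. As in [1], $Tv(\theta)$ bounds the reward of any feasible oracle.

**Theorem 5.4.** *For all $T\ge T_0$, where $T_0$ does not depend on $\theta$ or $\rho$, there is a router that uses no feedback after exploration and has expected total cost at most $T\rho$ on every instance. On every generic instance, its regret is $O(\sqrt T)$ uniformly in $\rho$, and $O(\log T)$ at each non-boundary $\rho$.*

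Appendix D proves Proposition 5.1 and Theorem 5.4.

## 6 A Worked Example

Take $J=K=m=1$ and $\mathcal O=\{0,1\}^2$, with an interior instance of mean cost $c>\rho$. The optimum serves with probability $\rho/c$.

The table "serve" is unnecessary only when the mean reward is zero. Such an instance is at infinite divergence, so $\Gamma_{\rm serve}=0$. The table "skip" is unnecessary exactly when the mean cost is at most $\rho$. Writing $\mathrm{kl}$ for the Bernoulli divergence, we get

$$\Gamma=\frac{1-\rho/c}{\mathrm{kl}(c,\rho)}.$$

Deciding whether skipping is needed at all has constant $1/\mathrm{kl}(c,\rho)$. For $c=0.5$ and $\rho=0.49$, that constant is about $5000$, while $\Gamma\approx100$.

## 7 Conclusions and Limitations

Under an expected budget, a frozen router can verify just the table it deploys. This gives the exact exploration cost on interior non-degenerate instances, and the order $1/\varepsilon$ at the boundaries of generic instances.

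*Limitations.* The guarantees concern expectations and do not enforce a hard cap on a single run. Theorems 5.2 and 5.3 use different learners. Algorithm 2 is an asymptotic construction, and we claim no computational efficiency for either algorithm. Instances with tied optima are covered only by the $O(\varepsilon^{-2})$ bound. When some budget is slack, the bounds in Theorem 5.3 can differ by a logarithmic factor.

## Appendix A: Properties of the Linear Program

Constants denoted $C$ may change from line to line. They may always depend on $J,K,m,\pi,\mathcal O$ and $\rho_0$. Define the loss

$$\ell_\mu(p)=\max\big\{0,\ v(\mu)-u_\mu(p),\ \max_i(c_\mu(p)-\rho)_i\big\}.$$

Its zeros are exactly the optimal routing matrices.

**Lemma A.1.**

(a) *The loss is convex and $1$-Lipschitz in $p$ for the entrywise $\ell_1$ norm. It is $(3/\rho_0)$-Lipschitz in $\mu\in[0,1]^D$.*

(b) *Suppose $\ell_\theta(\mathbb E_\theta\Pi)\le\varepsilon\rho_0/2$ for all $\theta$. Replacing $\Pi$ by the null table with probability $\varepsilon/2$ gives an $\varepsilon$-valid learner.*

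(c) *Let $\theta$ be generic with mean $\mu$. There are $r_0\in(0,1)$ and $H\ge1$ such that the following hold on $V=\{\mu':\|\mu'-\mu\|\le r_0\}\subset(0,1)^D$, for every $\rho$:*

- *all reduced costs keep their signs, and $\Lambda\le H$;*
- *the optimum $z^*$ is unique and $H$-Lipschitz;*
- *every feasible $z$ with reward at least $v-\varepsilon$ satisfies $\|z-z^*\|\le H\varepsilon$.*

*Proof.* (a) The claims about $p$ are immediate. Let $\|\mu-\mu'\|=h$. Mix $p^*(\mu')$ with the null table, keeping weight $\rho_0/(\rho_0+h)$. The result is feasible for $\mu$ and earns at least $v(\mu')-h-h/\rho_0$. So $v$ is $(1+1/\rho_0)$-Lipschitz, and $\ell$ is $(2+1/\rho_0)$-Lipschitz.

(b) Each expected cost becomes at most $(1-\varepsilon/2)(1+\varepsilon/2)\rho_i\le\rho_i$. The reward falls by at most a further $\varepsilon/2$.

(c) Choose $r_0$ by continuity, so that determinants and nonbasic reduced costs are bounded away from zero on $V$. None of them depends on $\rho$.

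Take a primal and dual feasible basis at $\mu'\in V$. The reward gap of a feasible $z$ is the sum of its nonbasic entries, weighted by the absolute reduced costs. These entries are therefore $O(\varepsilon)$, and they determine the basic entries. This proves uniqueness and the last claim.

By (a), limits of optima are optimal, so $z^*$ is continuous on $V$. At each point it equals one of finitely many uniformly Lipschitz maps $A_I(\mu')^{-1}b$. A continuous selection from such maps on a convex set is Lipschitz with the same constant. ∎

## Appendix B: Proof of Theorem 5.3

### B.1 Validity

For the analysis, draw all batches in advance, independently of the $\xi_j$. Let $\tau$ be the first certified stage, or $S$ if there is none. Continue the algorithm until $Q$ is allocated, even if all $\xi_j$ are already labelled. This does not change the output.

**The allocations are legal.** The boxes $\mathcal B_s$ are nested, so $F_s$ is nondecreasing. Also $F_s\le p^*(\mu_s)$. This settles the case where $\tau$ is not certified.

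If $\tau$ is certified, then $2\Lambda_\tau h_\tau<1$. Since $\|A(\mu')-A(\mu'')\|\le K\|\mu'-\mu''\|$, we have $\|M_i\|\le\Lambda_\tau h_\tau$. Hence

$$\|z_I-z^0\|\le(2\Lambda_\tau h_\tau)^G\le2\Lambda_\tau h_\tau.$$

It follows that $z\ge0$ and $Q\ge F_\tau$. The matrix $A_I(\mu_\tau)M_1$ vanishes in its first $J$ rows, so the rows of $Q$ sum to one.

In both cases, action $k$ receives total length $Q_{jk}$ in copy $j$. Therefore $\mathbb E\Pi=\mathbb EQ$.

**The mean of $Q$ is an exact optimum.** Condition on the stage batches. If $\tau$ is certified, let $\bar\mu\in\mathcal B_\tau$ and $\bar M$ be the conditional means of $\mu^{(1)}$ and $M_1$. Since $A$ is affine in $\mu$, independence gives

$$\mathbb E[z_I\mid\text{stages}]=\sum_{g\ge0}\bar M^gz^0=A_I(\bar\mu)^{-1}b.$$

If $\tau$ is not certified, put $\bar\mu=\mu_S$. In both cases $\mathbb E[Q\mid\text{stages}]=p^*(\bar\mu)$.

**The point $\bar\mu$ is close to $\mu$.** Define

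$$e_s=(\|\hat\mu_s-\mu\|-h_s/2)_+,\qquad d_s=(\|\mu_s-\mu\|-h_s/2)_+,\qquad\kappa_s=Dh_se^{-4(S-s)},$$

with $h_0=1$, so that $d_0=0$. Hoeffding's inequality gives, for $r\ge0$,

$$\mathbb P(e_s>r)\le2D\exp(-4\lambda_s-16\lambda_s4^sr^2).\tag{1}$$

Integrating in $r$ gives $\mathbb Ee_s\le\kappa_s$. Also $\kappa_{s+1}\ge2\kappa_s$.

Clipping a point $x$ to a box leaves it within $\max\{\|x-\mu\|,\mathrm{dist}(\mu,\text{box})\}$ of $\mu$. The box in Step 1 is at distance $d_{s-1}$ from $\mu$. Thus $d_s\le\max(e_s,d_{s-1})$, and

$$d_s\le\max_{t\le s}e_t.\tag{2}$$

The event $\{\tau\ge s\}$ is independent of $e_s$, so

$$\mathbb Ed_\tau\le\sum_s\mathbb P(\tau\ge s)\kappa_s\le2\mathbb E\kappa_\tau.$$

In the certified case, a fresh batch $\hat\mu$ is unbiased. Clipping it to the full cube $\mathcal B_\tau$ moves it by at most $(\|\hat\mu-\mu\|-h_\tau/2)_++d_\tau$. Hence $\|\bar\mu-\mu\|\le\kappa_\tau+d_\tau$. The same inequality holds in the uncertified case, because $h_S/2\le\kappa_S$. Lemma A.1(a) now gives, for every $\theta$,

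$$\ell_\theta(\mathbb E\Pi)\le\frac3{\rho_0}\mathbb E\|\bar\mu-\mu\|\le\frac9{\rho_0}\mathbb E\kappa_\tau\le\frac{9D}{\rho_0}2^{-S}.\tag{3}$$

Take the least $S$ for which the right side is at most $\varepsilon\rho_0/2$, and apply Lemma A.1(b). Since $\mathbb EG=2$, the expected number of rounds given the stage batches is at most $3\sum_sn_s\le C4^S=O(\varepsilon^{-2})$.

### B.2 Upper bound on generic instances

In the rest of Appendix B, constants may depend on the generic instance $\theta$, but not on $\rho$ or $\varepsilon$.

Let $\mathcal E(r)=\{\max_{s\le S}e_s\le r\}$. By (2), on this event $\mathcal B_s$ lies within $r+3h_s/2$ of $\mu$. Markov's inequality and (1) give, respectively,

$$\mathbb P(\mathcal E(r)^c)\le\frac{2D\,2^{-S}}r,\qquad
\mathbb P(\mathcal E(r)^c)\le2De^{-4S}\sum_{s\ge1}e^{4s-16\cdot4^sr^2}=C_re^{-4S}.\tag{4}$$

The complement of $\mathcal E(r_0/2)$ therefore contributes at most $C4^Se^{-4S}=O(1)$ to $\mathbb EN$.

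On $\mathcal E(r_0/2)$, each stage with $h_s\le r_0/3$ has $\mathcal B_s\subset V$, and so $F_s\ge p^*(\mu_s)-3Hh_s$. Given the batches, some $\xi_j$ remains unlabelled after Step 2 with probability at most $Ch_s$. Enlarging $C$ makes this true for the earlier stages too. The next batch, or Step 4, costs at most $4n_s$ expected rounds. Thus, on $\mathcal E(r_0/2)$,

$$\mathbb E[N\mid\text{stages}]\le n_1+C\sum_{s\le\tau}h_sn_s\le C2^\tau\lambda_\tau\le C2^S.\tag{5}$$

The last step uses that $2^s\lambda_s$ is nondecreasing for $s\le S$.

Put $r_1=\Delta\min\{r_0/3,1/(5H)\}$. If $r_1<2^{-S}$, then $\Delta=O(\varepsilon)$, and (5) proves part 1.

Otherwise, let $s_1=\lceil\log_2(1/r_1)\rceil\le S$. On $\mathcal E(r_1)$, the cube of radius $h_{s_1}$ around $\mu_{s_1}$ lies within $5r_1/2$ of $\mu$, and hence in $V$. Throughout this cube, the $J+m$ positive entries of $z^*(\mu)$ remain at least

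$$\Delta-5Hr_1/2>2Hr_1\ge2\Lambda_{s_1}h_{s_1}.$$

So stage $s_1$ is certified, and $\tau\le s_1$. By (4) and (5),

$$\mathbb EN\le C2^{s_1}\lambda_{s_1}+C2^S\cdot\frac{2^{-S}}{r_1}+C\le\frac C\Delta\log(2+\Delta2^S).$$

This proves part 1.

### B.3 Lower bounds

**Perturbations.** Let $I$ be an optimal basis, and let $\omega(p)=\sum_j\pi_j(1-p_{j0})$ be the served fraction. We have $\omega(p^*)\ge\rho_0$. If a budget binds, this holds because costs are at most one. Otherwise every query is served, because mean rewards are positive.

Let $z'=(p',\zeta')\ge0$ be supported on $I$, where $p'$ is a routing matrix and $\|z'-z^*\|_1\le2h$. For small $h$, add to every mean cost $c_{jk}$ the vector

$$\gamma=\frac{\rho-\zeta'-c_\mu(p')}{\omega(p')},\qquad\|\gamma\|\le4h/\rho_0.$$

Since $\mathcal O$ affinely spans, this change of means is realised by an instance $\theta+\delta$ with $\|\delta\|\le Ch$. For small $h$, both $\theta\pm\delta$ are interior, satisfy $|\delta|\le\theta/2$, and have means in $V$. At $\theta+\delta$, the point $z'$ is feasible and $I$ is still dual feasible. Hence $z^*(\theta+\delta)=z'$.

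**A curvature bound.** Let $R_\pm$ be the likelihood ratios of the stopped transcript under $\theta\pm\delta$, relative to $\theta$. Both have mean one. Their product consists of $N$ factors of the form $1-(\delta_{jk}(o)/\theta_{jk}(o))^2$, so it lies in $[1-Ch^2N,1]$. Therefore

$$R_++R_--2\ge2\sqrt{R_+R_-}-2\ge-2Ch^2N.$$

The left side has mean zero, so its mean absolute value is at most $4Ch^2\mathbb E_\theta N$. Writing $\bar p(\theta')=\mathbb E_{\theta'}\Pi$, we obtain

$$\|\bar p(\theta+\delta)+\bar p(\theta-\delta)-2\bar p(\theta)\|\le Ch^2\,\mathbb E_\theta N.\tag{6}$$

**Part 2, first bound.** Put $h=2(\Delta+3H\varepsilon)$. Form $z'$ by adding $h$ to a basic variable of value $\Delta$. If that variable is a routing probability, also subtract $h$ from the largest entry in its row. This is possible when $\Delta_0$ is small.

Let $\bar z(\theta')$ be $\bar p(\theta')$ together with its slacks. For a valid learner, $\bar z$ is nonnegative and within $H\varepsilon$ of $z^*$ at all three instances. In the chosen coordinate, its second difference is therefore at least

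$$(\Delta+h-H\varepsilon)+0-2(\Delta+H\varepsilon)=h/2.$$

In a routing coordinate, the second difference is bounded above by (6). In a slack coordinate, use $c_{\theta\pm\delta}(p)=c_\theta(p)\pm\gamma\omega(p)$. This adds the term $\gamma[\omega(\bar p(\theta+\delta))-\omega(\bar p(\theta-\delta))]$, which is $O(h^2)$ by Lemma A.1(c).

In either case $h/2\le Ch^2(\mathbb E_\theta N+1)$. For small $\Delta_0$, this gives $\mathbb E_\theta N\ge1/(C(\Delta+\varepsilon))$.

**Part 2, second bound.** The first bound suffices when $\Delta/\varepsilon$ is below any fixed constant, so assume this ratio is large. All budgets bind and $\Delta>0$, so $I$ contains no slack variable. Hence $p^*_{jk}=\Delta$ for some pair $(j,k)$.

Form $z'$ by moving this mass to the largest entry of row $j$, so that $h=\Delta$. The event $\Pi(j)=k$ has probability at least $\Delta/2$ under $\theta$, and at most $H\varepsilon$ under $\theta+\delta$. Each round contributes divergence at most $C\Delta^2$. The chain rule and data processing give

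$$C\Delta^2\,\mathbb E_\theta N\ge\mathrm{kl}(\Delta/2,H\varepsilon)\ge\frac\Delta2\Big(\log\frac\Delta{2H\varepsilon}-1\Big).$$

**Part 3.** The last perturbation is available for every small $\Delta>0$. The instances $\theta$ and $\theta+\delta$ are generic and have different optimal supports. An identification procedure must therefore satisfy $C\Delta^2\,\mathbb E_\theta N\ge\mathrm{kl}(1-\varepsilon,\varepsilon)$. ∎

## Appendix C: Proof of Theorem 5.2

Write $L=\log(1/\varepsilon)$.

### C.1 Lower bound

Let $w^t_{jk}$ be the probability, given the past, that the learner calls model $k$ if context $j$ arrives in round $t$. Put $\mathbf 1_a=\mathbf 1\{\Pi=a\}$ and

$$\bar w_a=\mathbb E_\theta\Big[\mathbf 1_a\sum_{t\le N}w^t\Big]\Big/\mathbb E_\theta[\mathbf 1_aN].$$

If the denominator is zero, let $\bar w_a$ be any design.

Assume that the liminf is finite. Pass to a sequence attaining it along which, for every table $a$,

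$$\mathbb P_\theta(\Pi=a)\to\nu(a),\qquad\mathbb E_\theta[\mathbf 1_aN]/L\to t_a,\qquad\bar w_a\to w_a.$$

Validity and uniqueness of the optimum imply that $\nu$ has mean $p^*(\theta)$. It suffices to prove $t_a\ge\nu(a)\Gamma_a(\theta)$ when both factors are positive.

Take an interior $\theta'\in\mathrm{Alt}(a)$. One exists, since otherwise $\Gamma_a=0$. Some optimum for $\theta'$ has $p_{jk}=0$, where $k=a(j)$. If $k\ge1$, lower the mean reward of $(j,k)$ by a small $h>0$. If $k=0$, raise all mean rewards in context $j$ by $h$. Keep the other means fixed, and realise this change by an interior $\theta''$ within $O(h)$ of $\theta'$.

Up to an additive constant, the objective has changed by $-h\pi_jp_{jk}$, and the feasible set is the same. Validity at $\theta''$ therefore gives

$$\mathbb P_{\theta''}(\Pi=a)\le\varepsilon/(h\pi_j).$$

Let $Z_n$ be the log-likelihood ratio of $\theta$ to $\theta''$ after $n$ rounds. We have $\mathbb P_{\theta''}(\Pi=a)=\mathbb E_\theta[\mathbf 1_ae^{-Z_N}]$. Jensen's inequality, conditionally on $\Pi=a$, yields

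$$\mathbb E_\theta[\mathbf 1_aZ_N]\ge\mathbb P_\theta(\Pi=a)\log\frac{h\pi_j\,\mathbb P_\theta(\Pi=a)}\varepsilon=(\nu(a)+o(1))L.$$

The process $Z_n-\sum_{t\le n}\mathrm{KL}_{w^t}(\theta,\theta'')$ is a martingale with bounded increments. Its second moment at $N$ is $O(\mathbb E_\theta N)=O(L)$. Since $\mathrm{KL}_w$ is linear in $w$,

$$\mathbb E_\theta[\mathbf 1_aZ_N]=\mathbb E_\theta[\mathbf 1_aN]\,\mathrm{KL}_{\bar w_a}(\theta,\theta'')+O(\sqrt L).$$

Divide by $L$, pass to the limit, and then let $h\to0$. We obtain $t_a\mathrm{KL}_{w_a}(\theta,\theta')\ge\nu(a)$ for every interior $\theta'\in\mathrm{Alt}(a)$. In particular, $t_a>0$.

Mix $w_a$ with the uniform design, giving the latter weight $\eta>0$. The resulting positive design has divergence at least $(1-\eta)\nu(a)/t_a$ on interior alternatives, and infinite divergence on the others. Letting $\eta\to0$ proves $t_a\ge\nu(a)\Gamma_a(\theta)$. ∎

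### C.2 Upper bound

We use two published facts.

- **Doubling** [14, Theorem 1]. For each $\gamma>0$, some procedure turns coins of unknown bias $x\le1/2-\gamma$ into a coin of bias $2x$. Its expected number of flips is bounded in terms of $\gamma$ alone.
- **Method of types** [19, Chapter 11]. If $\hat P$ is the empirical law of $n$ independent draws from a law $P$ on $d$ points, then $\mathbb P(n\,\mathrm{KL}(\hat P\|P)\ge x)\le(n+1)^de^{-x}$.

**Lemma C.1.** *Fix finitely many polynomials $f_i$ on $\Theta$ and a number $\gamma>0$. There is a procedure that, whenever all $f_i(\theta)\ge\gamma$, outputs $i$ with probability proportional to $f_i(\theta)$. Its expected number of rounds is bounded uniformly over such $\theta$.*

*Proof.* Write $f_i=f_i^+-f_i^-$ with nonnegative coefficients, and let $Z$ exceed all their coefficient sums. A monomial in $\theta$ is the probability of a prescribed list of independent outcomes. These outcomes can be collected in bounded expected time using uniform rounds.

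We can therefore flip coins of bias $f_i^\pm/Z$, and so a coin of bias

$$\tfrac12(1-f_i^+/Z)+\tfrac12f_i^-/Z=\tfrac12(1-f_i/Z).$$

Doubling and complementing gives a coin of bias $f_i/Z$. Now choose $i$ uniformly, flip its coin, and repeat until the coin shows heads. ∎

**Setup.** Define $\mathrm{Alt}^\beta(a)$ like $\mathrm{Alt}(a)$, with "$\le\beta$" in place of "$=0$". By Lemma A.1(a), these sets are compact and decrease to $\mathrm{Alt}(a)$ as $\beta\downarrow0$.

Let $P_{w,\theta}$ be the law of one round under design $w$. It lives on $d=JK|\mathcal O|$ points, and $\mathrm{KL}(P_{w,\theta}\|P_{w,\theta'})=\mathrm{KL}_w(\theta,\theta')$. Put

$$\Phi_{a,w,\beta}(P)=\inf_{\theta'\in\mathrm{Alt}^\beta(a)}\mathrm{KL}(P\|P_{w,\theta'}).$$

By compactness and joint lower semicontinuity of KL, this function is lower semicontinuous in $P$. It increases to $\Phi_{a,w,0}$ as $\beta\downarrow0$.

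Let $\mathcal R$ be the relatively open set of non-degenerate instances, which we may assume is nonempty. On $\mathcal R$ the optimal basis is locally constant. If a table $a$ is supported within $p^*(\theta)$, then $\theta\notin\mathrm{Alt}(a)$, so $\Gamma_a(\theta)<\infty$.

Each $\Gamma_a$ is upper semicontinuous, and so is $\Gamma$ on $\mathcal R$. Indeed, as $\theta'\to\theta$ we can write $p^*(\theta')=(1-h)p^*(\theta)+hx$, where $h\to0$ and $x$ is a routing matrix supported within $p^*(\theta)$. We can then reuse an optimal $\nu$ with weight $1-h$.

Fix a large integer $q$, and define

$$\eta=q^{-3},\qquad\mathcal R_q=\{\theta:\mathrm{dist}(\theta,\Theta\setminus\mathcal R)\ge5/q\},\qquad\mathcal R_q^+=\{\theta:\mathrm{dist}(\theta,\mathcal R_q)\le4/q\}.$$

Both sets are compact subsets of $\mathcal R$. We construct a learner for each $\varepsilon\le\varepsilon_q$, where $\varepsilon_q$ is sufficiently small. Below, $C$ is independent of $q$, $\theta$ and $\varepsilon$.

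**Plans.** For each centre $\theta_0\in\mathcal R_q$, choose $\nu$ attaining $\Gamma(\theta_0)$. For each $a$ in its support, put $t_a=\Gamma_a(\theta_0)+1/q$. Choose positive designs $w_a$ and a number $\beta_0>0$ such that $t_a\Phi_{a,w_a,\beta_0}(P_{w_a,\theta_0})>1$.

By continuity of $p^*$ and lower semicontinuity of $\Phi$, there is a radius $r\in(0,1/q]$ such that $\|\theta-\theta_0\|\le3r$ implies both

$$p^*(\theta)\ge(1-\eta/2)\,p^*(\theta_0),\tag{7}$$

$$t_a\Phi_{a,w_a,\beta_0}(P)\ge1+r\quad\text{whenever }\|P-P_{w_a,\theta}\|\le r.\tag{8}$$

Keep finitely many of these plans whose open $r$-balls cover $\mathcal R_q$. Let $r_{\min}$ be their least radius and $t_{\max}$ their largest $t_a$. Choose $\beta>0$ smaller than all their $\beta_0$, and smaller than every positive entry of $p^*$ on $\mathcal R_q^+$. Put $\alpha=\min\{\eta\beta/4,\ 1/(qt_{\max})\}$.

Estimates of $\theta$ use fresh uniform rounds and are projected onto $\Theta$. To *locate* $\theta$ means to use at most $Cq^2L$ rounds to obtain $\check\theta$ with $\mathbb P(\|\check\theta-\theta\|>1/q)\le\varepsilon^5$.

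**Step 1: propose.** Use a fixed number of rounds, depending only on $q$, to obtain $\hat\theta$ within $r_{\min}$ of $\theta$ with probability at least $1-\alpha$. Select the first plan whose centre is within twice its radius of $\hat\theta$. If there is one, then with probability $1-\eta$ propose a table $a\sim\nu$.

**Step 2: verify.** Run design $w_a$ for $n=\lceil t_aL\rceil$ rounds, with empirical law $\hat P$. Accept if

$$n\,\Phi_{a,w_a,\beta}(\hat P)\ge L+d\log(n+1).$$

If this test fails, locate $\theta$, and accept if $\mathrm{dist}(\check\theta,\mathrm{Alt}^\beta(a))>1/q$. An accepted table is output. The method of types and the location guarantee give two properties.

- **(V1)** If $\theta\in\mathrm{Alt}^\beta(a)$, the table is accepted with probability at most $2\varepsilon$.
- **(V2)** If $\mathrm{dist}(\theta,\mathrm{Alt}^\beta(a))>2/q$, it is accepted with probability at least $1-\varepsilon$.

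Define

$$g(\theta)=\mathbb E_\theta[a\,\mathbf 1\{\text{proposed}\}],\qquad y(\theta)=\mathbb E_\theta[a\,\mathbf 1\{\text{accepted}\}].$$

Let $R(\theta)\ge\eta$ be the probability that nothing is accepted. The rows of $y$ sum to $1-R$.

When the pilot is accurate, any selected plan satisfies (7). Hence, for every $\theta\in\Theta$, we have $g\le(1-\eta/2)p^*+\eta\beta/4$. In particular,

$$g_{jk}(\theta)\le p^*_{jk}(\theta)-\eta\beta/4\qquad\text{whenever }p^*_{jk}(\theta)\ge\beta.\tag{9}$$

For the other entries, (V1) gives $y_{jk}\le2\varepsilon$. Since $y\le g$, we conclude that

$$y(\theta)\le p^*(\theta)+2\varepsilon\qquad\text{for every }\theta\in\Theta.\tag{10}$$

**Step 3: complete.** If nothing was accepted, discard all data and locate $\theta$ afresh. There are two cases. In each, let $x$ be the mean of the output given the estimates made in this step. The overall mean is $\mathbb E\Pi=\mathbb E[y(\theta)+R(\theta)x]$. By convexity, it suffices to bound the expected loss of $y+Rx$.

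*Case A: $\mathrm{dist}(\check\theta,\mathcal R_q)\le1/q$.* Let $\theta_1\in\mathcal R_q$ be nearest to $\check\theta$. The ball of radius $4/q$ around $\theta_1$ in $\Theta$ is a connected subset of $\mathcal R$. It therefore has a single optimal basis $I$. Put

$$y^\circ(\theta)=\mathbb E_\theta[a\,\mathbf 1\{a\text{ is proposed and uses only pairs in }I\}],$$

and let $1-R^\circ$ be its common row sum. The entries of $y^\circ$ are polynomials in $\theta$ that do not depend on $\varepsilon$. For each context $j$, apply Lemma C.1 to the polynomials

$$\det(A_I)^2\big((A_I^{-1}b)_{jk}-y^\circ_{jk}\big),\qquad(j,k)\in I.$$

By (9), these are bounded away from zero on the compact set of instances in $\mathcal R_q^+$ with basis $I$. There are finitely many bases, so the total expected number of rounds on these sets is at most some $N_q$. Abort after $\lceil N_q/\varepsilon\rceil$ rounds, outputting the null table in that event.

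Suppose the location is accurate. Then $\|\theta-\theta_1\|\le2/q$. Property (V2) applies to every table that uses only pairs in $I$, and (V1) applies to every other table. So $\|y-y^\circ\|\le2\varepsilon$ and $|R-R^\circ|\le2\varepsilon$.

By Markov's inequality, aborting has probability at most $\varepsilon$. Thus $x$ is within $\varepsilon$ of the routing matrix $(p^*-y^\circ)/R^\circ$. It follows that $\|y+Rx-p^*\|\le5\varepsilon$.

*Case B: otherwise.* Use $\lceil\varepsilon^{-4}\rceil$ rounds to obtain $\tilde\theta$ with $\mathbb E\|\tilde\theta-\theta\|\le C\varepsilon^2$. Normalise the rows of $(p^*(\tilde\theta)-y(\tilde\theta))_+$ to obtain $x$, and output a table with mean $x$.

The rows of $p^*-y$ sum to $R>0$, and by (10) its entries are at least $-2\varepsilon$. Hence

$$\|y(\tilde\theta)+R(\tilde\theta)x-p^*(\tilde\theta)\|\le C\varepsilon.$$

For $\varepsilon\le\varepsilon_q$, Steps 1 and 2 take at most $L^2$ rounds. Coupling their outcomes shows that $y$ and $R$ are $CL^2$-Lipschitz. By Lemma A.1(a),

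$$\mathbb E\,\ell_\theta(y(\theta)+R(\theta)x)\le C\varepsilon+CL^2\varepsilon^2\le C\varepsilon.$$

An inaccurate location has probability at most $\varepsilon^5$, and the loss is at most one. Combining the cases gives

$$\ell_\theta(\mathbb E_\theta\Pi)\le C\varepsilon\qquad\text{for every }\theta\in\Theta.\tag{11}$$

**Number of rounds.** Let $\theta\in\mathcal R_q$, and put $\Gamma^{(q)}(\theta)=\sup_{\|\theta_0-\theta\|\le3/q}\Gamma(\theta_0)$. There are four contributions.

- The pilot costs a constant depending only on $q$.
- An accurate pilot always selects a plan, with centre within $3/q$ of $\theta$. The first test therefore costs at most $(\Gamma^{(q)}(\theta)+1/q)L+\alpha t_{\max}L+1$ in expectation.
- Given an accurate pilot, (8) and Hoeffding's inequality show that the first test fails with probability at most $\eta$ when $\varepsilon\le\varepsilon_q$. So a location is performed with probability at most $\alpha+2\eta\le3\eta$. Locations cost at most $C\eta q^2L=CL/q$ in expectation.
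- An accurate location in Step 3 leads to Case A. The rest of that step costs at most $N_q+\varepsilon^5(\lceil\varepsilon^{-4}\rceil+\lceil N_q/\varepsilon\rceil)$ in expectation.

After decreasing $\varepsilon_q$ if necessary, we get

$$\mathbb E_\theta N\le(\Gamma^{(q)}(\theta)+C/q)L\qquad\text{for all }\theta\in\mathcal R_q\text{ and }\varepsilon\le\varepsilon_q.$$

Let $q=q(\varepsilon)\to\infty$ slowly enough that $\varepsilon\le\varepsilon_q$. Every non-degenerate $\theta$ eventually lies in $\mathcal R_q$, and $\Gamma^{(q)}(\theta)\to\Gamma(\theta)$ by upper semicontinuity.

Finally, run the construction at accuracy $\varepsilon\rho_0/(2C)$, with $C$ from (11), and apply Lemma A.1(b). This changes $L$ by an additive constant. For values of $\varepsilon$ too large for the construction, use LazyRoute. ∎

**Remark C.2 (Matrix games).** Consider a zero-sum game whose noisy payoffs take values in a fixed finite subset of $[0,1]$. Let tables be rows and designs be distributions on entries. Call a learner valid if the law of its output row is at most $\varepsilon$-exploitable in every such game.

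Appendix C uses the routing structure only through three properties, and each holds here:

- the loss, now exploitability, is Lipschitz and is convex in the strategy;
- where the row player's LP is non-degenerate, the optimum is unique and is a rational function given by a locally constant basis;
- if some optimum omits a row, lowering that row's mean payoffs by $h$ forces every $\varepsilon$-optimal strategy to give it weight at most $\varepsilon/h$.

The correction in Lemma A.1(b) is not needed, and an aborted run may output any row. Theorem 5.2 therefore also holds for interior non-degenerate games.

## Appendix D: End-to-End Guarantees

### D.1 Proof of Proposition 5.1

Let $\bar c\in[1/2,1]$ be the estimated cost and $c=3/4$ the true mean. With $t$ rounds left, let $M$ be the recorded remaining budget divided by $\bar c$. While $M>0$, WR-Online serves with probability $\min(1,M/t)$, and each call lowers $M$ by one.

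Exploitation starts with $M=T/(4\bar c)-n\le T-n=t$. The inequality $M<t+1$ is preserved, because a query can be skipped only when $M<t$. So the run ends with $M<1$. Including exploration, at least $T/(4\bar c)-1$ calls are made.

Each call is chosen before its cost is drawn, so the expected spend is at least $(T/4)\,\mathbb E[c/\bar c]-1$. The identity

$$\frac c{\bar c}=1-\frac{\bar c-c}c+\frac{(\bar c-c)^2}{c\,\bar c},$$

together with $\mathrm{Var}(\bar c)=1/(16n)$, gives $\mathbb E[c/\bar c]\ge1+1/(12n)$. ∎

### D.2 Proof of Theorem 5.4

Take $S=\lceil\frac12\log_2T\rceil$, and use LazyRoute without the correction of Lemma A.1(b). The router has three phases, each using fresh queries.

1. Generate the boxes of LazyRoute, making no allocations, until a stage is certified or stage $\lfloor S/3\rfloor$ ends. Let $N_0$ be the number of rounds used. Put $\kappa=\kappa_s$ if stage $s$ was certified, and $\kappa=\kappa_S$ otherwise.
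2. Run LazyRoute twice, aborting each run after $\lfloor\rho_0T/8\rfloor$ rounds. Let $N'$ and $N$ be the lengths of the two runs. Let $\Pi$ be the second output, or the null table if that run was aborted.
3. Skip $W=\lceil(N_0+2N'+9T\kappa/\rho_0)/\rho_0\rceil$ queries, and use $\Pi$ on the rest.

We always have $N_0=O(T^{1/3}\log T)$ and $\kappa\le DT^{-1/2}$. Hence the phases fit within the horizon for $T\ge T_0$.

**Feasibility.** Since $\kappa_s$ increases with $s$, we have $\mathbb E\kappa\ge\mathbb E\kappa_\tau$. Aborting only lowers costs, so (3) gives $\mathbb Ec_\theta(\Pi)_i\le\rho_i+9\mathbb E\kappa/\rho_0$.

The variable $W$ is independent of $\Pi$, and $N$ has the same law as $N'$. The expected spend on resource $i$ is therefore at most

$$\mathbb E[N_0+2N']+(T-\mathbb EW)\Big(\rho_i+\frac{9\mathbb E\kappa}{\rho_0}\Big)\le T\rho_i.$$

**Regret.** By Markov's inequality, $T\,\mathbb P(\text{second run aborts})\le C\,\mathbb EN$. Using (3) again, the regret is at most

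$$C\big(1+\mathbb EN_0+\mathbb EN+T\,\mathbb E\kappa\big).$$

On a generic instance, Appendix B.2 gives $\mathbb EN\le C2^S$, uniformly in $\rho$. Every term is then $O(\sqrt T)$.

Now fix a non-boundary $\rho$. Appendix B.2 gives $\mathbb EN=O(\log T)$. By (4), the event $\mathcal E(r_1)$ fails with probability $O(e^{-4S})=O(T^{-2})$. On that event and for large $T$, Phase 1 is certified by the fixed stage $s_1$. Hence $\mathbb EN_0=O(\log T)$ and $\mathbb E\kappa=O(T^{-2})$, and the regret is $O(\log T)$. ∎
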